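# A Short Proof of the Lifted Shutter Inequalities for the Pickup and Delivery Traveling Salesman Problem with FIFO Loading

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof that the lifted shutter inequalities of Cordeau, Dell'Amico and Iori are valid for the pickup and delivery traveling salesman problem with first-in-first-out loading. For any sequence of $k\ge 3$ distinct requests, we split the arcs of the inequality into $k$ groups. A feasible route uses at most one arc from each group, and none from the group of the request served first. The unlifted shutter inequalities follow at once, and the same argument applied to the request served last gives the second lifted family.

Keywords: Traveling salesman problem, pickup and delivery, FIFO loading, valid inequalities.

## 1 Introduction

In the *Traveling Salesman Problem with Pickup and Delivery and FIFO Loading* (TSPPDF), a single vehicle carries each of $n$ loads from its origin to its destination. The vehicle behaves as a queue: loads leave it in the order in which they entered. The aim is to find a cheapest route of this kind.

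The problem is due to Erdogan et al. (2009), who gave a compact integer program and local search heuristics. Carrabs et al. (2007) treated it by additive branch-and-bound, and Cordeau et al. (2010a) by branch-and-cut. Valid inequalities have also been developed for last-in-first-out loading (Cordeau et al., 2010b) and for a rail-guided vehicle problem in which both loading rules occur (Hu et al., 2015).

The main theoretical result of Cordeau et al. (2010a) is the validity of their *lifted shutter inequalities* (their Proposition 13, with its companions, Propositions 12 and 14). Their proof, which is the only one we know of, has three stages. It first divides the arcs of the unlifted inequality into "zig-zag sets" and shows, by cases, that a used arc forces a clockwise or counterclockwise path which continues until an empty set is met. It then deduces the unlifted inequality. Finally, it cuts the cycle of requests into sectors at the endpoints of the lifted arcs in use, classifies the sectors, and counts arcs and paths to exhibit a subtour.

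In this note, we show that a different grouping of the arcs removes the need for all three stages. The lifted arcs are absorbed into the groups, and the empty group can be named in advance. What remains is the familiar argument for the subtour elimination constraints of Dantzig et al. (1954): each node of a set is entered at most once, and the first one visited is not entered from within the set. The bounds on our individual groups are weak forms of inequalities (18) and (15) of Cordeau et al. (2010a), who do not use these in their treatment of shutters. We prove the bounds directly, so the argument depends on no earlier result. The formulation and the other inequalities of that paper are not revisited.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 concludes.

## 2 Problem Definition and Notation

Let $P=\{1,\dots,n\}$ be the set of requests. Request $i$ has pickup node $i$ and delivery node $n+i$, and the depots are nodes $0$ and $2n+1$. A *feasible route* is a directed Hamiltonian path from $0$ to $2n+1$ on these nodes with two properties:

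- *Precedence:* node $i$ is visited before node $n+i$, for every $i\in P$.
- *FIFO:* the requests are delivered in the same order as they are picked up.

We call this common order of the requests the *service order*. Set $x_{uv}=1$ if the route uses arc $(u,v)$, and $x_{uv}=0$ otherwise. An inequality is *valid for the TSPPDF* if every feasible route satisfies it.

For distinct requests $i$ and $j$, the definition has two immediate consequences.

- (a) If $x_{ij}=1$ or $x_{n+i,n+j}=1$, then $i$ comes immediately before $j$ in the service order, because their pickups or their deliveries are consecutive.
- (b) If $x_{n+i,j}=1$, then $i$ comes before $j$ in the service order, because nodes $i$, $n+i$, $j$ are visited in that order.

## 3 Valid Inequalities

Throughout this section, $i_1,\dots,i_k$ are distinct requests, with subscripts read modulo $k$. We write $K=\{i_1,\dots,i_k\}$ and $s(i_h)=i_{h+1}$. The map $s$ depends only on this sequence and not on the route.

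### 3.1 Lifted shutter inequalities

For $k>3$, the following is Proposition 13 of Cordeau et al. (2010a). For $k=3$, the inner sum is empty.

**Proposition 1** *For any $k\ge 3$ distinct requests $i_1,\dots,i_k$, the inequality*

$$\sum_{h=1}^k \left( x_{i_h, i_{h+1}} + x_{n+i_{h+1}, i_h} + x_{n+i_{h+1}, n+i_h} + \sum_{l=h+2}^{h+k-2} x_{i_h, i_l} \right) \leq k - 1 \tag{1}$$

*is valid for the TSPPDF.*

**Proof.** Every arc between two pickup nodes of $K$ occurs exactly once in (1), except for the arcs $(s(j),j)$, which do not occur. The left-hand side is therefore $\sum_{j\in K}T_j$, where

$$T_j=\Bigg(\sum_{i\in K\setminus\{j,s(j)\}}x_{ij}\Bigg)+x_{n+s(j),\,j}+x_{n+s(j),\,n+j}. \tag{2}$$

In a feasible route, $T_j\le 1$ for every $j\in K$. Indeed, if the last term of (2) is 0, this holds because all the other arcs enter node $j$. If the last term is 1, then the middle term is 0 because node $n+s(j)$ is left only once. The sum in parentheses is then also 0 by (a), because the request served immediately before $j$ is $s(j)$.

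By (a) and (b), the use of any arc in (2) implies that another request of $K$ is served before $j$. Hence $T_j=0$ for the first request of $K$ in the service order, and $\sum_{j\in K}T_j\le k-1$. $\square$

Table 1 displays the groups for four requests.

Table 1: The sixteen arcs of (1) for the sequence $1,2,3,4$.

| Group | Arcs entering node $j$ | Arc between deliveries |
|---|---|---|
| $T_1$ | $(3,1),\ (4,1),\ (n+2,1)$ | $(n+2,n+1)$ |
| $T_2$ | $(1,2),\ (4,2),\ (n+3,2)$ | $(n+3,n+2)$ |
| $T_3$ | $(1,3),\ (2,3),\ (n+4,3)$ | $(n+4,n+3)$ |
| $T_4$ | $(2,4),\ (3,4),\ (n+1,4)$ | $(n+1,n+4)$ |

The second lifted family has its additional arcs between delivery nodes. Cordeau et al. (2010a) state it for $k>3$ as their Proposition 14, without a separate proof. It follows from the mirror image of the argument above.

**Proposition 2** *For any $k\ge 3$ distinct requests $i_1,\dots,i_k$, the inequality*

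$$\sum_{h=1}^k \left( x_{i_h, i_{h+1}} + x_{n+i_h, i_{h+1}} + x_{n+i_{h+1}, n+i_h} + \sum_{l=h+2}^{h+k-2} x_{n+i_h, n+i_l} \right) \leq k - 1 \tag{3}$$

*is valid for the TSPPDF.*

**Proof.** Every arc between the delivery nodes of two requests of $K$ occurs exactly once in (3), except for the arcs $(n+j,n+s(j))$, which do not occur. The left-hand side is therefore $\sum_{j\in K}U_j$, where

$$U_j=\Bigg(\sum_{i\in K\setminus\{j,s(j)\}}x_{n+j,\,n+i}\Bigg)+x_{n+j,\,s(j)}+x_{j,\,s(j)}. \tag{4}$$

If the last term is 0, then $U_j\le1$ because all the other arcs leave node $n+j$. If it is 1, then the middle term is 0 because node $s(j)$ is entered only once. The sum in parentheses is then also 0 by (a), because the request served immediately after $j$ is $s(j)$. Thus $U_j\le 1$ in both cases. By (a) and (b), $U_j=0$ for the last request of $K$ in the service order, and (3) follows. $\square$

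### 3.2 Shutter inequalities

The unlifted inequality, Proposition 12 of Cordeau et al. (2010a), now needs no argument of its own.

**Proposition 3** *For any $k\ge 3$ distinct requests $i_1,\dots,i_k$, the inequality*

$$\sum_{h=1}^k \left( x_{i_h, i_{h+1}} + x_{n+i_{h+1}, i_h} + x_{n+i_{h+1}, n+i_h} \right) \leq k - 1 \tag{5}$$

*is valid for the TSPPDF.*

**Proof.** Delete the inner sums from (1); they are nonnegative. $\square$

## 4 Conclusions

This note has proved the shutter inequalities and both of their liftings directly from the definition of a feasible route. Once the arcs are grouped as in (2) or (4), each request contributes at most one unit, and the first or last request served contributes nothing.

The cyclic arrangement of the requests was used only to identify the left-hand sides of (1) and (3). The bounds on $T_j$ and $U_j$ require only that $s(j)\in K\setminus\{j\}$. The same proofs therefore show that

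$$\sum_{j\in K}T_j\le |K|-1 \qquad\text{and}\qquad \sum_{j\in K}U_j\le |K|-1$$

are valid for every $K\subseteq P$ with $|K|\ge2$ and every map $s:K\to K$ without a fixed point. We have not tested whether this additional freedom is useful in a branch-and-cut algorithm.
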